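# EXACT CONDITIONS FOR STRONG AND COMPLETE CONSISTENCY OF LINEAR SMOOTHERS WITH INDEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A bounded function $g$ is observed at nonrandom points. The errors $\zeta_i$ are independent, centered and uniformly integrable, with $\inf_i E|\zeta_i|>0$. For linear estimates with arbitrary real weights, we find necessary and sufficient conditions for almost sure and for complete convergence at a given point, for all bounded $g$ continuous there. For bounded errors, the almost sure criterion adds one requirement to the classical conditions of weak consistency: the level sets of the weights must be approximable, on average, by a family of sets of subexponential growth. This also characterizes the regular summability matrices with the Borel property. For unbounded errors a covering condition is added. Complete consistency is decided by a series formed from the weights and the tails of the errors. For identically distributed errors, quasi-uniform designs and Lipschitz kernels of bounded support, we obtain exact bandwidth conditions for the Priestley-Chao, Gasser-Müller and kernel estimates.

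*AMS Subject Classifications:* Primary 62G08, 60F15; Secondary 40C05.

*Key words and phrases:* Regression function; Fixed design; Strong consistency; Complete convergence; Borel property; Kernel estimate.

## 1. Introduction

Suppose that we observe
$$Y_{ni}=g(x_{ni})+\zeta_i,\quad i=1,\ldots,n,$$
where $x_{n1},\ldots,x_{nn}$ are distinct nonrandom points of $[0,1]$, listed in any order. Unless stated otherwise, the errors $\zeta_1,\zeta_2,\ldots$ are independent, have zero mean and are uniformly integrable. We call them *nondegenerate* if $\inf_iE|\zeta_i|>0$. Every i.i.d. sequence with $E\zeta_1=0<E|\zeta_1|$ has all these properties.

We fix $x\in(0,1)$ and study the estimate
$$g_n(x)=\sum_{i=1}^n Y_{ni}w_{ni}\tag{1.1}$$
with nonrandom real weights $w_{ni}=w_{ni}(x)$. It is *strongly consistent* if $g_n(x)\to g(x)$ almost surely for every bounded $g$ continuous at $x$. It is *completely consistent* if $\sum_nP\{|g_n(x)-g(x)|>\varepsilon\}<\infty$ for all such $g$ and all $\varepsilon>0$.

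Let $x_{ni}^+$ be the right neighbor of $x_{ni}$ in the design, or $x_{ni}$ itself if there is none. The usual weights are those of Priestley and Chao (1972), those of Gasser and Müller (1979), and the normalized kernel weights:
$$\frac{x_{ni}^+-x_{ni}}{h_n}K\Big(\frac{x-x_{ni}}{h_n}\Big),\qquad \frac1{h_n}\int_{x_{ni}}^{x_{ni}^+}K\Big(\frac{x-y}{h_n}\Big)dy,\qquad \frac{K((x-x_{ni})/h_n)}{\sum_jK((x-x_{nj})/h_n)}.\tag{1.2}$$

Georgiev and Greblicki (1986) proved that (1.1) is completely consistent if the bias conditions (2.1)–(2.3) below hold, the errors are uniformly bounded, and
$$\sum_{n=1}^\infty\exp\big(-\alpha/\max_i|w_{ni}|\big)<\infty,\quad\text{all }\alpha>0.\tag{1.3}$$
Weak consistency was studied further by Müller (1987), and multivariate designs by Georgiev (1988). For unbounded and dependent errors see, e.g., Shen (2013), Chen, Tao and Wang (2023) and Zhu, Wang and Chen (2024). Their conditions for strong and complete consistency are sufficient ones.

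The question is older in summability theory. Hill (1951) says that a matrix has the Borel property if it sums almost every sequence of zeros and ones to $1/2$. He gave necessary conditions and sufficient conditions, and Weber (1995) gave a more general sufficient condition in terms of Gaussian processes. For unbounded variables, sharp results are known for weights of a special form or with polynomial decay; see Jamison, Orey and Pruitt (1965), Pruitt (1966), Asmussen and Kurtz (1980) and Li, Rao, Jiang and Wang (1995).

In this paper the weights are unrestricted. For nondegenerate errors, Theorems 1 and 2 characterize strong consistency and Theorem 3 characterizes complete consistency. Section 3 applies them to the weights (1.2). We know of no earlier characterization of strong consistency for arbitrary weights and an arbitrary integrable error law.

The necessity proofs rest on two deep results. The theorem of Bednorz and Latała (2014) describes suprema of sums with random signs by an $\ell_1$ part and a chaining part. We show that, for weights bounded in $\ell_1$, convergence to zero reduces to counting sets of each cardinality. The selector theorem of Park and Pham (2024) handles the large errors. Our Lemma 3 adapts it to general independent variables; a closely related extension is due to Bednorz, Martynek and Meller (2024).

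Theorem 3 is elementary. Implicit criteria for complete convergence can be drawn from Nagaev (1972) and Hitczenko and Montgomery-Smith (2001), through truncated Laplace transforms or Orlicz norms. Ours uses tail probabilities directly.

We put $w_{ni}=0$ for $i>n$, $w_n=(w_{ni})_{i\ge1}$ and $S_n=\sum_iw_{ni}\zeta_i$. A prime on a random variable denotes an independent copy, and $X^s=X-X'$. The $\sigma_i$ are independent symmetric signs, independent of everything else. Finally, $\mu=\sup_iE|\zeta_i|$.

## 2. General consistency theorems

The classical conditions on the weights are
$$\sup_n\sum_i|w_{ni}|\le d<\infty,\tag{2.1}$$
$$\sum_iw_{ni}\to1,\tag{2.2}$$
$$\sum_i|w_{ni}|I_{\{|x-x_{ni}|>\varepsilon\}}\to0,\quad\text{all }\varepsilon>0,\tag{2.3}$$
$$\max_i|w_{ni}|\to0.\tag{2.4}$$
The first lemma is of a standard kind. All lemmas are proved in the Appendix.

**Lemma 1** *Under (2.1)–(2.3), $Eg_n(x)\to g(x)$ for every bounded $g$ continuous at $x$. If the errors are nondegenerate, then strong consistency implies (2.1)–(2.4), and there is $c\in(0,1)$ such that*
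$$P\{|\zeta_i^s|\ge c\}\ge c,\qquad P\{|\zeta_i^s|\ge cu\}\ge cP\{|\zeta_i|\ge u\},\quad\text{all }i\text{ and }u>0.\tag{2.5}$$

It therefore remains to decide when $S_n\to0$. Our arguments for this apply to any finitely supported vectors $w_n$ satisfying (2.1) and (2.4).

We use four known inequalities; see Ledoux and Talagrand (1991, Propositions 2.3 and 6.8, Theorem 4.4) and, for the last, Bednorz and Latała (2014, Theorem 2.2). Let $S$ be a finite sum of independent symmetric vectors $X_i$ in a normed space.

- *Lévy:* $P\{\max_i\|X_i\|>t\}\le2P\{\|S\|>t\}$.
- *Hoffmann-Jørgensen:* if all $\|X_i\|\le a$ and $P\{\|S\|>a\}\le1/24$, then $E\|S\|\le12a$.
- *Contraction:* multiplying nonrandom vectors $z_i$ by scalars from $[-1,1]$ does not increase the mean of $\|\sum\sigma_iz_i\|$ and at most doubles its tail probabilities.
- *Comparison:* $E\sup_{t\in T}\sum\sigma_i\varphi_i(t_i)\le E\sup_{t\in T}\sum\sigma_it_i$ for 1-Lipschitz functions $\varphi_i$ vanishing at zero.

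For suprema over $n\ge N$ we apply them to $N\le n\le N'$ and let $N'\to\infty$.

Let $\mathcal C$ be a family of finite sets of positive integers. For a finite set $A$ and for $t\in\ell_1$, define
$$\rho(A,\mathcal C)=\min_{C\in\mathcal C\cup\{\emptyset\}}|A\triangle C|,\qquad D(t,\mathcal C)=\int_0^\infty\rho(\{i:t_i>s\},\mathcal C)\,ds.$$
Note that $|D(t,\mathcal C)-D(z,\mathcal C)|\le\|t-z\|_1$. The following *window condition* replaces (1.3).

**(W)** *There is a family $\mathcal C$ such that*
$$\sum_{C\in\mathcal C}e^{-\alpha|C|}<\infty,\quad\text{all }\alpha>0,\tag{2.6}$$
*and*
$$D(w_n,\mathcal C)+D(-w_n,\mathcal C)\to0\text{ as }n\to\infty.\tag{2.7}$$

**Theorem 1** *Let $|\zeta_i|\le\gamma<\infty$ almost surely for all $i$. If (2.1)–(2.4) and (W) hold, the estimate is strongly consistent. For nondegenerate errors these conditions are also necessary, and their necessity does not require boundedness.*

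**Remark 1** Condition (2.6) says that $\mathcal C$ has at most $e^{o(k)}$ members of cardinality $k$. It is exactly (1.3) for the arithmetic means over the members of $\mathcal C$. By (2.7), $w_n$ differs by $o(1)$ in $\ell_1$ from a linear combination of these means whose coefficients have bounded absolute sum. Thus, for nondegenerate errors, every strongly consistent linear estimate is asymptotically built from simple averages satisfying (1.3).

**Lemma 2** *For all $d,\eta>0$ there is $b=b(d,\eta)>0$ with the following property. Let $T\subset\mathbb R^N$ be finite, with $\|t\|_1\le d$ on $T$ and $E\max_{t\in T}|\sum_i\sigma_it_i|\le b$. Then there is a family $\mathcal C$ of subsets of $\{1,\ldots,N\}$ such that*
$$\sum_{C\in\mathcal C}e^{-\eta|C|}\le\eta\quad\text{and}\quad\max_{t\in T}D(t,\mathcal C)\le\eta.$$

**Proof of Theorem 1.** Assume (W), fix $\varepsilon>0$, and write $\zeta(A)=\sum_{i\in A}\zeta_i$. By Hoeffding's inequality,
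$$P\{|\zeta(C)|>\varepsilon|C|\}\le2\exp(-\varepsilon^2|C|/2\gamma^2).\tag{2.8}$$
By (2.6) and the Borel-Cantelli lemma, there is an almost surely finite $R\ge0$ with $|\zeta(C)|\le\varepsilon|C|+R$ for all $C\in\mathcal C$. Hence, for every finite $A$,
$$|\zeta(A)|\le\varepsilon|A|+R+(\varepsilon+\gamma)\rho(A,\mathcal C).$$
Since
$$S_n=\int_0^{\|w_n\|_\infty}\big[\zeta(\{i:w_{ni}>s\})-\zeta(\{i:-w_{ni}>s\})\big]ds,$$
we obtain
$$|S_n|\le\varepsilon d+2R\|w_n\|_\infty+(\varepsilon+\gamma)[D(w_n,\mathcal C)+D(-w_n,\mathcal C)].$$
Thus $\limsup|S_n|\le\varepsilon d$ almost surely, which proves sufficiency.

Conversely, let $S_n\to0$ almost surely, the errors being nondegenerate and possibly unbounded. Put $\eta_i=\min(|\zeta_i^s|,1)$. The sequence $(\zeta_i^s)$ has the law of $(\sigma_i|\zeta_i^s|)$. Conditional contraction therefore shows that
$$Z_N=\sup_{n\ge N}\Big|\sum_iw_{ni}\sigma_i\eta_i\Big|\to0\text{ in probability as }N\to\infty.$$
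As $Z_N\le d$, also $EZ_N\to0$. By (2.5), $E\eta_i\ge c^2$. Jensen's inequality and contraction give
$$b_N:=E\sup_{n\ge N}\Big|\sum_iw_{ni}\sigma_i\Big|\le c^{-2}EZ_N\to0.$$

Choose $N_1<N_2<\cdots$ with $b_{N_k}\le b(d,2^{-k})$. Lemma 2, with $\eta=2^{-k}$ and $T=\{\pm w_n:N_k\le n<N_{k+1}\}$, gives a finite family $\mathcal C_k$. The union of these families satisfies (2.7). It also satisfies (2.6), because $\mathcal C_k$ contributes at most $2^{-k}$ as soon as $2^{-k}\le\alpha$. □

**Corollary 1** *A real regular summability matrix $(w_{ni})$, whose rows may be infinite, has the Borel property if and only if (2.4) and (W) hold.*

**Proof.** Regularity includes (2.1) and (2.2), so the Borel property means that $\sum_iw_{ni}\sigma_i\to0$ almost surely. Cut the $n$-th row to finite length, changing it by at most $1/n$ in $\ell_1$. This affects none of the properties in question. Lévy's inequality shows that (2.4) is necessary, and the preceding proof gives the rest. □

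**Corollary 2** *Suppose that the estimate is strongly consistent for one sequence of nondegenerate independent errors as in Section 1. Then it is strongly consistent for every centered, uniformly bounded, $\phi$-mixing sequence of errors, however slowly $\phi(r)\to0$.*

**Proof.** Conditions (2.1)–(2.4) and (W) hold, so we need only a bound of the type (2.8). Choose $r$ with $2\gamma\phi(r)\le\varepsilon/2$ and split $C$ into residue classes modulo $r$. Within a class, the conditional mean of an error given its predecessors is at most $2\gamma\phi(r)$ in absolute value. Subtracting these means and applying Azuma's inequality in each class, we get
$$P\{|\zeta(C)|>\varepsilon|C|\}\le2r\exp(-\varepsilon^2|C|/32r^2\gamma^2).\qquad\square$$

We turn to unbounded errors. A *pattern* is a nonnegative sequence $u$ with finitely many nonzero terms. Its *cost* is $\prod_iP\{|\zeta_i|\ge u_i\}$. A sequence $v$ *dominates* $u$ if $v_i\ge u_i$ for all $i$. The *tail condition* is as follows.

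**(T)** *For every $\varepsilon>0$ there are $\tau>0$, $N$, and a countable family of patterns of total cost less than one, such that every nonnegative sequence $v$ with*
$$\sup_{n\ge N}\sum_i|w_{ni}|(v_i-\tau)_+>\varepsilon$$
*dominates a member of the family.*

**Theorem 2** *If (2.1)–(2.4), (W) and (T) hold, the estimate is strongly consistent. For nondegenerate errors these conditions are also necessary.*

**Remark 2** Condition (W) does not involve the errors. Condition (T) involves neither their signs nor those of the weights, and says that the large errors can be controlled by a union bound. Both conditions assert the existence of a family, and we give no general algorithm for finding it.

**Lemma 3** *There is an absolute constant $L_0$ with the following property. Let $\xi_i\ge0$ be independent, let $T$ be a countable set of patterns, and let $E\sup_{t\in T}\sum_it_i\xi_i\le\beta$, where $\beta>0$. Then there is a countable family $\mathcal U$ of patterns with*
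$$\sum_{u\in\mathcal U}\prod_iP\{\xi_i\ge u_i\}\le1/2$$
*such that every nonnegative $v$ with $\sup_{t\in T}\sum_it_i(v_i-1)_+>L_0\beta$ dominates a member of $\mathcal U$.*

**Proof of Theorem 2.** By (T), with positive probability $(|\zeta_i|)$ dominates no member of the family, and then
$$\limsup_n\sum_i|w_{ni}|(|\zeta_i|-\tau)_+\le\varepsilon.\tag{2.9}$$
By (2.4) this is a tail event, so it has probability one. Increase $\tau$ until $d\sup_iE(|\zeta_i|-\tau)_+\le\varepsilon$. Clip the errors to $[-\tau,\tau]$, center them and apply Theorem 1. Together with (2.9), this gives $\limsup|S_n|\le2\varepsilon$ almost surely.

For the converse, only (T) remains to be proved. Fix $t>0$ and put $a_i=\sup_{n\ge N}|w_{ni}|$. By Lévy's inequality, $\sup_ia_i|\zeta_i^s|\to0$ in probability as $N\to\infty$. Independence and (2.5) then give $\sum_iP\{a_i|\zeta_i|\ge t\}\to0$. Fix $N$ so large that
$$\sum_iP\{a_i|\zeta_i|\ge t\}\le\frac1{100},\qquad P\Big\{\sup_{n\ge N}|S_n|>t\Big\}\le\frac1{100}.\tag{2.10}$$

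Let $\hat\zeta_i$ be $\zeta_i$ clipped to $[-t/a_i,t/a_i]$, with $t/0=\infty$. The vectors $(w_{ni}\hat\zeta_i^s)_{n\ge N}$ have supremum norm at most $2t$. By (2.10), the norm of their sum exceeds $2t$ with probability at most $4/100$. By the Hoffmann-Jørgensen inequality, its mean is at most $24t$.

Choose $\tau>0$ with $d\sup_iE(|\zeta_i|-\tau)_+\le t$, and put $\xi_i=(|\hat\zeta_i|-\tau)_+$. Then $|\xi_i^s|\le|\hat\zeta_i^s|$. Symmetrize, and apply comparison conditionally with $\varphi_i(y)=|y|\xi_i^s/|\hat\zeta_i^s|$, where $0/0=0$. This yields
$$E\sup_{n\ge N}\sum_i|w_{ni}|\xi_i\le t+E\sup_{n\ge N}\sum_i\sigma_i|w_{ni}|\xi_i^s\le t+E\sup_{n\ge N}\sum_i\sigma_iw_{ni}\hat\zeta_i^s\le25t.$$

Take $\mathcal U$ from Lemma 3 with $\beta=25t$. Add $\tau$ to every nonzero entry of its members, and discard the members in which some $i$-th entry now exceeds $t/a_i$. For an original entry $u_i>0$ of a retained member,
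$$P\{|\zeta_i|\ge u_i+\tau\}=P\{\xi_i\ge u_i\},$$
so the retained patterns have total cost at most $1/2$. For each $i$ with $a_i>0$, adjoin the pattern with the single entry $t/a_i$ in place $i$. By (2.10), the total cost stays below one.

Let $\sup_{n\ge N}\sum_i|w_{ni}|(v_i-\tau-1)_+>25L_0t$. If $v$ dominates no adjoined pattern, then $v_i<t/a_i$ for all $i$. The sequence $(v-\tau)_+$ dominates some $u\in\mathcal U$. The shift of $u$ is then dominated by $v$, and so was retained. Taking $t=\varepsilon/(25L_0)$ proves (T), with $\tau+1$ in place of $\tau$. □

The next theorem concerns complete consistency. Define
$$\pi_n(\varepsilon)=\sup\prod_{j=1}^mq_j,\qquad q_j=\min\Big\{\frac12,\sum_{i\in B_j}P\{|w_{ni}\zeta_i|\ge y_j\}\Big\}.\tag{2.11}$$
The supremum is over all $m\ge1$, disjoint sets of indices $B_1,\ldots,B_m$, and positive $y_j$ with $y_1+\cdots+y_m\ge\varepsilon$.

**Theorem 3** *If (2.1)–(2.4) hold and*
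$$\sum_{n=1}^\infty\pi_n(\varepsilon)<\infty,\quad\text{all }\varepsilon>0,\tag{2.12}$$
*the estimate is completely consistent. For nondegenerate errors these conditions are also necessary.*

**Proof of Theorem 3.** Write $X_i=w_{ni}\zeta_i$. We begin with necessity. Take $B_j$ and $y_j$ as in (2.11). By Lévy's inequality and (2.5),
$$P\Big\{\sum_{i\in B_j}X_i^s\ge cy_j\Big\}\ge\frac14(1-e^{-cq_j})\ge\frac{cq_j}8.$$
Hence, by independence and symmetry, for every $J\subset\{1,\ldots,m\}$,
$$P\Big\{S_n^s\ge c\sum_{j\in J}y_j\Big\}\ge\frac12\prod_{j\in J}\frac{cq_j}8.$$

Fix an integer $r$ with $2^{1-r}\le c/8$, so that $cq_j/8\ge q_j^r$. If some $y_j\ge\varepsilon/2r$, take $J=\{j\}$. Otherwise we can successively select $r$ disjoint sets $J$ with $\varepsilon/2r\le\sum_Jy_j<\varepsilon/r$. For one of them, $\prod_Jq_j^r\ge\prod_{j\le m}q_j$. The two cases give
$$\pi_n(\varepsilon)\le\frac{16}cP\Big\{S_n^s\ge\frac{c\varepsilon}{2r}\Big\}\le\frac{32}cP\Big\{|S_n|\ge\frac{c\varepsilon}{4r}\Big\},\tag{2.13}$$
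and (2.12) follows.

For sufficiency, let $0<\varepsilon\le1/16$ and $M=\lfloor-\log(\pi_n(\varepsilon)+n^{-2})\rfloor$. For large $n$ we have $M\ge1$ and $\pi_n(\varepsilon)\le e^{-M}$. A single block in (2.11) gives
$$\sum_iP\{|X_i|\ge\varepsilon\}\le e^{-M}.\tag{2.14}$$

Let $m\le M$ be one of $1,2,4,\ldots$. Order the indices by decreasing $p_i=P\{|X_i|\ge\varepsilon/m\}$, let $H_m$ consist of the first $m$, and deal all indices cyclically into $m$ blocks. The sum of the $p_i$ over each block is at least $m^{-1}\sum_{i\notin H_m}p_i$. Since $e^{-M/m}<1/2$, definition (2.11) with $y_j=\varepsilon/m$ yields
$$\sum_{i\notin H_m}P\{|X_i|\ge\varepsilon/m\}\le me^{-M/m}.$$

Put $H=\bigcup H_m$, so that $|H|\le2M$, and let $\Lambda(y)=\sum_{i\notin H}P\{|X_i|\ge y\}$. With $A=ed\mu+1$,
$$y\Lambda(y)\le Ae^{-My/2\varepsilon},\quad0<y\le\varepsilon.$$
For $y\ge2\varepsilon/M$ this follows by choosing $m$ with $\varepsilon/y\le m<2\varepsilon/y$. For smaller $y$ it follows from Markov's bound $y\Lambda(y)\le d\mu$.

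Let $\bar X_i=X_iI_{\{|X_i|<\varepsilon\}}$, $Z=\sum_{i\notin H}(\bar X_i-E\bar X_i)$ and $\lambda=M/\sqrt\varepsilon\le M/4\varepsilon$. Then
$$\log Ee^{\pm\lambda Z}\le\sum_{i\notin H}E\big(e^{\lambda|\bar X_i|}-1-\lambda|\bar X_i|\big)\le\lambda^2\int_0^\varepsilon ye^{\lambda y}\Lambda(y)\,dy\le4AM.$$
Consequently
$$P\{|Z|>(4A+1)\sqrt\varepsilon\}\le2e^{-M}.\tag{2.15}$$
Moreover $\sum_i|E\bar X_i|\le\varepsilon$ for large $n$, by (2.1), (2.4) and uniform integrability.

It remains to treat $H$. Put $G_i(y)=P\{|X_i|\ge y\}$ and $Q_i=-\log\min\{1/2,G_i(|X_i|)\}$. Since $P\{G_i(|X_i|)\le s\}\le s$, we have $Ee^{Q_i/2}\le3/\sqrt2<e$. Therefore
$$P\Big\{\sum_{i\in H}Q_i>6M\Big\}\le e^{-M}.\tag{2.16}$$
Suppose that all $|X_i|<\varepsilon$ and $\sum_H|X_i|\ge14\varepsilon$. Then $H$ contains seven disjoint sets, consisting of indices with $X_i\ne0$, on each of which $\sum|X_i|\ge\varepsilon$. Use the observed values $|X_i|$ as thresholds in (2.11), with one-point blocks. This shows that $\sum Q_i\ge M$ on each of the seven sets, so the event in (2.16) occurs.

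Combining (2.14)–(2.16), we find for large $n$ that
$$P\{|S_n|>15\varepsilon+(4A+1)\sqrt\varepsilon\}\le4e^{-M}\le4e(\pi_n(\varepsilon)+n^{-2}).$$
The right side is summable, and $\varepsilon$ can be taken arbitrarily small. □

Let $N_n(\varepsilon)$ be the least cardinality of a set $B$ with $\sum_{i\in B}|w_{ni}|\ge\varepsilon$, or $\infty$ if there is none.

**Corollary 3** *For uniformly bounded errors, Theorem 3 remains true with (2.12) replaced by*
$$\sum_{n=1}^\infty2^{-N_n(\varepsilon)}<\infty,\quad\text{all }\varepsilon>0.$$

**Proof.** Let $|\zeta_i|\le\gamma$. If the product in (2.11) is positive, each $B_j$ contains an index with $\gamma|w_{ni}|\ge y_j$. Hence $\pi_n(\varepsilon)\le2^{-N_n(\varepsilon/\gamma)}$.

For nondegenerate errors there are $a>0$ and an integer $r\ge1$ with $P\{|\zeta_i|\ge a\}\ge2^{-r}$ for all $i$. One-point blocks and the bound $N_n(\varepsilon/r)\le\lceil N_n(\varepsilon)/r\rceil$ give $\pi_n(a\varepsilon/r)\ge2^{-N_n(\varepsilon)-r}$. □

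Since $N_n(\varepsilon)\ge\varepsilon/\max_i|w_{ni}|$, this contains Theorem 2 of Georgiev and Greblicki (1986). For random signs, Corollary 3 can also be derived from Montgomery-Smith (1990).

## 3. Priestley-Chao, Gasser-Müller and kernel estimates

Throughout this section we use any of the weights (1.2) and assume the following.

- The errors are i.i.d. copies of $\zeta$, with $E\zeta=0<E|\zeta|<\infty$.
- $K$ is a Lipschitz probability density with bounded support and $K(0)>0$.
- The design is quasi-uniform. That is, for constants $0<\delta\le\Delta$, the gaps between neighboring points lie in $[\delta/n,\Delta/n]$, and the extreme points are within $\Delta/n$ of $0$ and $1$.
- $h_n\to0$ and $nh_n\to\infty$.

No monotonicity of $h_n$ is needed. In particular, $h_n$ may be the distance from $x$ to its $k_n$-th nearest design point, with $k_n\to\infty$ and $k_n/n\to0$. Thus the nearest neighbor estimates of Georgiev and Greblicki (1986) are included.

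The error law enters through the function
$$\Psi(v)=\sup_{0<u\le v}f(u)^{v/u},\qquad f(u)=\min\{1/2,\,uP\{|\zeta|\ge u\}\}.$$

Call a nonnegative vector *$(k,\kappa)$-flat* if its entries are at most $\kappa/k$, at most $\kappa k$ of them are nonzero, and at least $k/\kappa$ of them are at least $1/(\kappa k)$.

**Lemma 4** *Let $w_n$ be $(k_n,\kappa)$-flat for all large $n$, with $\kappa$ fixed and $k_n\to\infty$. Then (2.12) holds if and only if $\sum_n\Psi(\alpha k_n)<\infty$ for all $\alpha>0$.*

**Theorem 4** *Under the assumptions of this section, the estimate is completely consistent if and only if*
$$\sum_{n=1}^\infty\Psi(\alpha nh_n)<\infty,\quad\text{all }\alpha>0.\tag{3.1}$$

**Proof.** For large $n$, the weights are $O(1/nh_n)$ and vanish outside an $O(h_n)$ neighborhood of $x$. They are of exact order $1/nh_n$ when $|x_{ni}-x|$ is at most a small fixed multiple of $h_n$. By quasi-uniformity they are $(nh_n,\kappa)$-flat for some $\kappa$. Their sum is either one or a Riemann sum for $\int K$ with mesh $O(1/nh_n)$. So (2.1)–(2.4) hold, and Theorem 3 and Lemma 4 apply. □

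Now suppose that the observations accumulate, so that $x_{ni}=x_i$. The van der Corput sequence is a quasi-uniform design of this kind. Let $\mathcal R$ be the set of distinct pairs
$$(j,l)=(\lfloor\log_2n\rfloor,\lfloor\log_2nh_n\rfloor),\quad n\ge1.$$

**Theorem 5** *Under the assumptions of this section, and with $x_{ni}=x_i$, the estimate is strongly consistent if and only if*
$$\sum_{(j,l)\in\mathcal R}\Psi(\alpha2^l)<\infty,\quad\text{all }\alpha>0.\tag{3.2}$$

**Remark 3** For bounded errors, $-\log\Psi(v)$ is a positive multiple of $v$ for large $v$. Then (3.1) becomes the condition $\sum_n\exp(-\alpha nh_n)<\infty$ of Georgiev and Greblicki, while (3.2) becomes
$$\sum_j\exp\Big(-\alpha\min_{2^j\le n<2^{j+1}}nh_n\Big)<\infty,\quad\text{all }\alpha>0.$$
The latter holds if $nh_n/\log\log n\to\infty$, a threshold familiar from random designs (Devroye, 1982). If $P\{|\zeta|\ge u\}=\exp(-u^r)$ with $0<r\le1$, then $-\log\Psi(v)$ is of order $v^r$, and $(nh_n)^r$ replaces $nh_n$ in both series.

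**Proof of Theorem 5.** Along $\mathcal R$ we have $l\to\infty$ and $2^{l-j}\to0$, and we may ignore finitely many pairs. If $n$ gives the pair $(j,l)$, then $2^{l-j-1}<h_n<2^{l-j+1}$.

Assume (3.2). For a large constant $b$, the set
$$V_{jl}=\{i\le2^{j+1}:|x_i-x|\le b2^{l-j}\}$$
contains the supports of all rows belonging to $(j,l)$, together with the right neighbors of the support points. Its cardinality is of order $2^l$. By Lemma 4 and the proof of Theorem 3, the means of $\zeta_i$ over the $V_{jl}$ converge completely to zero.

Let $\xi_i=(|\zeta_i|-\tau)_+$. As $|\xi_i^s|\le|\zeta_i^s|$, contraction gives complete convergence to zero of the means of $\xi_i^s$. By the weak law for the independent copy, the means of $\xi_i$ converge completely to $E\xi_1$. The weights are $O(2^{-l})$, so almost surely $\limsup_n\sum_iw_{ni}\xi_i$ is at most a constant multiple of $E\xi_1$. Hence (2.9) holds for large $\tau$. This is the only consequence of (T) used in the sufficiency proof of Theorem 2, so it remains to check (W).

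Round $h_n$ to a multiple of $2^{-j}$. Since $K$ is Lipschitz, $O(2^l)$ weights change, each by $O(4^{-l})$. The change in $\ell_1$ tends to zero and does not affect (W). A rounded row is determined by its bandwidth and by $V_{jl}\cap\{1,\ldots,n\}$, each of which takes $O(2^l)$ values. Thus the rounded rows of a pair have $O(8^l)$ level sets in all.

Let $M_l$ be the number of pairs with second coordinate $l$. Since $-\log\Psi(v)=O(v)$, condition (3.2) gives $\log(1+M_l)=o(2^l)$. Therefore
$$\eta_l=\big[2^{-l}\log(8^l(1+M_l))\big]^{1/2}\to0.$$
From each pair, put into $\mathcal C$ the level sets with at least $\eta_l2^l$ elements. The omitted sets contribute $O(\eta_l)$ to (2.7). The series (2.6) is bounded by a constant times $\sum_l\exp(2^l\eta_l(\eta_l-\alpha))$, which converges because $2^l\eta_l\ge2^{l/2}$. This proves sufficiency.

For necessity, choose $a>0$ with $K\ge K(0)/2$ on $[-4a,4a]$, and an integer $q$ with $2^q\ge2\Delta/\delta$. Put
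$$B_{jl}=\{i:2^{j-q}<i\le2^j,\ a2^{l-j-1}<|x_i-x|\le a2^{l-j}\}.$$
Quasi-uniformity gives $|B_{jl}|\ge a2^l/\Delta-a2^{l-q}/\delta-O(1)$, which is of order $2^l$. Choose one row $n(j,l)$ for each pair. Its restriction to $B_{jl}$ is $(2^l,\kappa)$-flat, with $\kappa$ fixed.

For $j$ in one residue class modulo $q$, the sets $B_{jl}$ are disjoint. Within such a class the sums $T_{jl}=\sum_{i\in B_{jl}}w_{n(j,l),i}\zeta_i^s$ are thus independent. Lévy's inequality, with the terms of $(S_n^s)_{n\ge N}$ grouped according to these sets, gives
$$P\Big\{\sup_{n(j,l)\ge N}|T_{jl}|>\varepsilon\Big\}\le2P\Big\{\sup_{n\ge N}|S_n^s|>\varepsilon\Big\}\to0.$$
By the second Borel-Cantelli lemma, the $T_{jl}$ converge completely to zero in each class, and hence along $\mathcal R$. Now (2.13) and Lemma 4 yield (3.2). □

## Appendix

**Proof of Lemma 1.** For every $\varepsilon>0$, conditions (2.1)–(2.3) give
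$$\limsup_n|Eg_n(x)-g(x)|\le d\sup_{|y-x|\le\varepsilon}|g(y)-g(x)|,$$
as in Georgiev and Greblicki (1986). This proves the first assertion.

The $\zeta_i^s$ are uniformly integrable and $E|\zeta_i^s|\ge E|\zeta_i|$. This gives the first inequality in (2.5) and, after decreasing $c$, the second for $u\le4\mu$. For $u>4\mu$ we have $P\{|\zeta_i'|\le u/2\}\ge1/2$, so $P\{|\zeta_i^s|\ge u/2\}\ge\frac12P\{|\zeta_i|\ge u\}$.

Let the estimate be strongly consistent. Taking $g=0$ gives $S_n\to0$, and (2.4) follows from Lévy's inequality and (2.5). Also $\sum_iw_{ni}g(x_{ni})\to g(x)$ on the Banach space of bounded functions continuous at $x$. The $n$-th functional has norm $\|w_n\|_1$, so the uniform boundedness principle gives (2.1). Taking $g=1$ gives (2.2).

Finally, let $F$ be the countable set of all design points farther than $\varepsilon$ from $x$. Every bounded function on $F$, extended by zero, is an admissible $g$. So the weights restricted to $F$ tend to zero weakly in $\ell_1(F)$. By Schur's theorem they do so in norm, which is (2.3). □

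**Proof of Lemma 2.** We use Theorem 1.1 of Bednorz and Latała (2014), combined with the majorizing measure theorem of Talagrand (1987). Together they give an absolute constant $L\ge1$ with the following property. For every finite $T\subset\mathbb R^N$ there are sets $U_k\subset\mathbb R^N$, $k\ge0$, with $|U_k|\le2^{2^k}$, such that each $t\in T$ admits $z\in\mathbb R^N$ and $u^k\in U_k$ with
$$\|t-z\|_1+\sum_{k\ge0}2^{k/2}\|z-u^k\|_2\le L\,E\max_{y\in T}\sum_i\sigma_iy_i.$$
In our case the right side is at most $\beta=Lb$. By Jensen's inequality, also $\|t\|_\infty\le\beta$.

Let $\mathcal C$ consist of the sets $\{i:u_i>s\}$, with $k\ge0$, $u\in U_k$ and $s>0$, that have at least $R2^k$ elements. The level sets of one vector are nested, so there is at most one of each cardinality. Therefore
$$\sum_{C\in\mathcal C}e^{-\eta|C|}\le\sum_{k\ge0}\frac{2^{2^k}e^{-\eta R2^k}}{1-e^{-\eta}}\le\eta$$
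for a large $R$ depending only on $\eta$.

Fix $t\in T$ and $0<\theta\le1/2$, and write $e_k=\|z-u^k\|_2$. A level set of $u^k$ either belongs to $\mathcal C$ or has fewer than $R2^k$ elements. If exactly one of $z_i,u_i^k$ exceeds $s$, then $|z_i-s|\le\theta s$ or $|z_i-u_i^k|>\theta s$. Hence, for every $k$,
$$\rho(\{i:z_i>s\},\mathcal C)\le|\{i:|z_i-s|\le\theta s\}|+\frac{e_k^2}{\theta^2s^2}+R2^k.$$
The integral of the first term over $s>0$ is at most $2\theta\|z\|_1/(1-\theta^2)\le3\theta(d+\beta)$.

Let $k(s)$ be the least $k$ with $e_k^2\le2^ks^2$. If $k(s)=k\ge1$, then $s<2^{-(k-1)/2}e_{k-1}$. Thus
$$\int_0^\beta2^{k(s)}ds\le\beta+\sum_{k\ge1}2^k2^{-(k-1)/2}e_{k-1}\le3\beta.$$
Since $\|t\|_\infty\le\beta$ and $\|t-z\|_1\le\beta$, we conclude that
$$D(t,\mathcal C)\le\beta+\int_0^\beta\rho(\{i:z_i>s\},\mathcal C)\,ds\le\beta+3\theta(d+\beta)+3\beta(R+\theta^{-2}).$$
Choosing first $\theta$ and then $b$ small makes this at most $\eta$. □

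**Proof of Lemma 3.** Theorem 1.2 of Park and Pham (2024) gives an absolute constant $L$ with the following property. Let $X_p$ contain each element of a finite set $X$ independently with probability $p\in(0,1)$, and let $\Lambda$ be a collection of nonnegative measures on $X$. Then there is a family $\mathcal G$ of subsets of $X$, with $\sum_{G\in\mathcal G}p^{|G|}\le1/2$, such that every $S\subset X$ with
$$\sup_{\lambda\in\Lambda}\lambda(S)>L\,E\sup_{\lambda\in\Lambda}\lambda(X_p)$$
contains a member of $\mathcal G$.

In this proof, costs refer to the $\xi_i$. Call a pattern $v$ *dyadic* if its entries lie in $\{0,1,2,4,\ldots\}$, and *heavy* if $\sup_T\sum t_iv_i>4L\beta$. Fix $m$. We first cover the heavy dyadic patterns supported in $\{1,\ldots,m\}$ with entries at most $2^m$. Those of cost zero are simply put into the family.

For $i\le m$ and $l\ge0$, let class $(i,l)$ consist of the values $y\in\{1,2,4,\ldots,2^m\}$ with
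$$2^{-l-1}<P\{\xi_i\ge y\}\le2^{-l}.$$
For a nonempty class, let $a_{il}$ and $b_{il}$ be its least and greatest values. Take a positive integer $Q$ exceeding every $l$ that occurs, and put $p=2^{-Q}$. Let $X$ consist of $2^{Q-l}$ copies of each nonempty class $(i,l)$.

For each $t\in T$ and each selection of at most one copy per index $i$, put into $\Lambda$ the measure giving mass $t_ib_{il}$ to a selected copy of $(i,l)$ and zero mass to all other copies. Then
$$\sup_\Lambda\lambda(X_p)=\sup_T\sum_{i\le m}t_i\eta_i,$$
where $\eta_i$ is the largest $b_{il}$ represented in $X_p$, or zero if there is none. The $\eta_i$ are independent, and
$$P\{\eta_i\ge b_{il}\}\le\sum_{l'\ge l}2^{-l'}\le4P\{\xi_i\ge b_{il}\}.$$
Hence $P\{\eta_i\ge y\}\le4P\{\xi_i\ge y\}$ for all $y>0$. If $\delta_i$ are further independent indicators with mean $1/4$, then $\delta_i\eta_i$ is stochastically smaller than $\xi_i$. Jensen's inequality in the $\delta_i$ gives $E\sup_\Lambda\lambda(X_p)\le4\beta$.

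Take $\mathcal G$ from the quoted theorem. Choose one copy of each class, uniformly and independently. Keep those $G\in\mathcal G$ that consist of chosen copies, at most one per index. To each kept $G$ attach the pattern with entry $a_{il}$ in place $i$ for every class $(i,l)$ represented in $G$.

A given $G$ is kept with probability at most $\prod2^{l-Q}$, and its pattern costs at most $\prod2^{-l}$, the products being over the elements of $G$. The expected total cost is thus at most $\sum p^{|G|}\le1/2$. Fix a choice with total cost at most $1/2$.

Let $v$ be one of the heavy patterns under consideration, of positive cost. Let $S$ consist of the chosen copies of the classes of its nonzero entries. Then $\sup_\Lambda\lambda(S)>4L\beta$, so $S$ contains a kept $G$, and $v$ dominates the attached pattern. We have obtained a suitable family $\mathcal U_m$ of dyadic patterns.

Pass to a subsequence along which the indicators of the $\mathcal U_m$ converge at every dyadic pattern, and let $\mathcal U$ be the limit family. By Fatou's lemma its cost is at most $1/2$. A heavy dyadic pattern dominates only finitely many dyadic patterns, so it dominates a member of $\mathcal U$.

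Finally, let $\sum t_i(v_i-1)_+>8L\beta$ for some $t\in T$. Restrict $v$ to the support of $t$ and round it down to a dyadic pattern. The result is heavy. The lemma therefore holds with $L_0=8L$. □

**Proof of Lemma 4.** Write $k=k_n$ and $G(u)=P\{|\zeta|\ge u\}$. Considering $u\le v$ and $v<u\le v'$ separately, we see that $\Psi(v')\le(v'/v)\Psi(v)$ for $v'\ge v$. So only small $\alpha$ matter. Since $f(u)^{1/u}\to0$ as $u\to0$ and $f$ is not identically zero, there is $u_1\in(0,1]$ such that, for large $v$, the supremum defining $\Psi(v)$ may be restricted to $u\ge u_1$.

Let $\alpha\le u_1/2\kappa$, $v=\alpha k$, $u_1\le u\le v$ and $m=\lfloor v/u\rfloor$. Then $k/(\kappa m)\ge2\max(u,1)$. So the indices with weights at least $1/(\kappa k)$ contain $m$ disjoint blocks of at least $u$ elements each. With $y_j=u/(\kappa k)$ we have $\sum y_j\ge\alpha/2\kappa$ and $\prod q_j\ge f(u)^m\ge f(u)^{v/u}$. Hence, for large $n$,
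$$\Psi(\alpha k)\le\pi_n(\alpha/2\kappa).$$

For the converse, let $\varepsilon\le1$, assume without loss of generality that $\kappa\ge1$, and take $B_j,y_j$ as in (2.11). Let $b_j$ be the number of nonzero weights in $B_j$, and put $u_j=y_jk/\kappa$. Then
$$q_j\le\min\{1/2,b_jG(u_j)\},\qquad\sum b_j\le\kappa k,\qquad\sum u_j\ge\varepsilon k/\kappa.$$

Put $H=2\kappa^2/\varepsilon$ and $J=\{j:b_j\le Hu_j\}$. Fix an integer $r$ with $2^{r-1}\ge H$, and let $v=\varepsilon k/(2\kappa r)$. The indices outside $J$ contribute at most $\kappa k/H$ to $\sum u_j$, so $\sum_Ju_j\ge rv$. For $z\ge0$,
$$\min\{1/2,Hz\}\le\min\{1/2,z\}^{1/r},$$
as is seen by comparing $z$ with $2^{-r}$. Thus $q_j\le f(u_j)^{1/r}$ for $j\in J$.

If $u_j\le v$ for all $j\in J$, then
$$\prod_jq_j\le\prod_{j\in J}\Psi(v)^{u_j/(rv)}\le\Psi(v).$$
Otherwise some $q_j\le\min\{1/2,\kappa kG(v)\}\le rH\,\Psi(v)$. In both cases the product is at most $rH\,\Psi(v)$. Hence $\pi_n(\varepsilon)\le rH\,\Psi(\varepsilon k_n/(2\kappa r))$, which completes the proof. □
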